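\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Almost global synchronization of nonlinear multi-agent systems on Gaussian spatial networks over convex domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study agents that track the average of a common non-decreasing signal of their neighbors' states. When interactions are local, the sharp spectral condition known for this model admits only slopes barely above one. We show that convexity gives synchronization far beyond it. Let $N$ agents be sampled from a log-concave density, bounded above and below on a convex body, and linked with a probability that is a Gaussian function of their distance. Fix the interaction range and a piecewise $C^1$ signal, however steep. If the mean degree exceeds a large enough multiple of $\log N$, then with high probability almost every initial state synchronizes exactly, at an exponential rate independent of the signal. For all Lipschitz signals at once, and uniformly in the range, every initial state can be synchronized by a common input whose amplitude vanishes as the degree outgrows $\log N$. For $C^1$ densities in dimension one, log-concavity is necessary for either result to hold at all ranges. Finally, on an arbitrary weighted digraph, we compute by maximum flows the exact input amplitude needed against the worst order-preserving vector-valued signal.
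\end{abstract}

\begin{IEEEkeywords}
Consensus dynamics, Convexity, Monotone systems, Random graphs, Synchronization
\end{IEEEkeywords}

\section{INTRODUCTION}

Agents in a network often see a quantized or saturated version of their neighbors' states, and this distortion can sustain disagreement on a connected graph \cite{CF,FA,BFL}. Couthures, Varma, Lasaulce and Mor\u{a}rescu \cite{CVLM} modeled it by an arbitrary non-decreasing Lipschitz signal. They found that the topology can force agreement whatever the signal: agents with the same neighbors synchronize, as do complete and complete bipartite graphs. With Bainier \cite{CBVLM}, they then showed that all equilibria are synchronized if $K\lambda<1$, where $K$ is the Lipschitz constant and $\lambda$ is the second largest eigenvalue of the normalized adjacency matrix, and that this threshold is sharp.

When agents interact over a short range $\sigma$, however, $\lambda=1-O(\sigma^2)$, and the threshold excludes every steep sigmoid and every close approximation of a quantizer. Beyond the threshold, disagreement equilibria can exist, and the question becomes whether they attract any appreciable set of states. Recent work on large networks treats the bifurcation at the origin on graphons \cite{XBSJ} and approximate synchronization on quasirandom graphs \cite{ST}. For Kuramoto oscillators, almost global synchronization is known on good expanders \cite{ABK}. A different guide is the theorem of Casten and Holland \cite{CH} and Matano \cite{Ma}: a scalar reaction--diffusion equation with Neumann conditions on a convex domain has no stable nonconstant equilibrium, whatever its nonlinearity (see also \cite{Ya,No}).

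We prove a counterpart of that theorem for sparse finite networks. The obstacle is that a finite graph can pin an interface which would move in a continuum. In fact, every connected graph with $\lambda>0$ has a stable disagreement for some signal (Remark~\ref{rem:sharp}). Approximation over a finite time horizon cannot exclude pinning, so we need estimates valid for all times.

Our contributions are the following. The first three concern random graphs whose connection probability is a Gaussian function of distance, with a population density bounded above and below on a convex body.
\begin{enumerate}
\item For a log-concave density, a fixed range and a fixed piecewise $C^1$ signal, a mean degree of $C\log N$ gives, with high probability, exponential synchronization from almost every initial state. The constant $C$ depends on the density, the range and the signal. The rate depends only on the range (Theorem~\ref{thm:main}, Corollary~\ref{cor:main}).
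\item For a log-concave density, pinning is uniformly weak. A common input of vanishing amplitude overcomes it for all signals and all initial states once the degree is large compared with $\log N$, even if the range tends to zero (Theorem~\ref{thm:uniform}).
\item On an interval, both conclusions fail at small ranges for every $C^1$ density that is not log-concave (Proposition~\ref{prop:converse}).
\item On any weighted digraph, the input amplitude needed against the worst signal is at most a polynomial-time computable measure of how much neighborhoods differ. Equality holds when states have sufficiently many components (Theorem~\ref{thm:exact}).
\end{enumerate}

Several ideas are borrowed. Testing stability with the spatial gradient comes from \cite{CH,Ma}, following an ordered line of initial states from \cite{Hi}, and sliding from \cite{BN}. Lemma~\ref{lem:contraction} is a strict version of a transport bound of Khudiakova, Maas and Pedrotti \cite{KMP}; the passage from such bounds to gradient estimates is as in \cite{Ku}. Proposition~\ref{prop:converse} uses cohesive sets in the sense of \cite{Mo}, and the defect in Theorem~\ref{thm:exact} appears in approximate probabilistic simulation \cite{DLT}.

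Section~\ref{sec:problem} describes the dynamics and the networks. In Section~\ref{sec:analysis}, subsections \ref{sub:approx} and \ref{sub:contraction} supply two tools, \ref{sub:main} and \ref{sub:input} prove the synchronization theorems, \ref{sub:converse} gives the converse, and \ref{sub:exact} treats arbitrary digraphs. Section~\ref{sec:conclusions} lists open questions.

\textbf{Notation} Inequalities between vectors are componentwise. The all-ones vector is $\one$, and a scalar added to a vector is added to each component. We write $|\cdot|$ for the Euclidean norm, $y_+=\max(y,0)$, and $1_E$ for the indicator of $E$. Given a probability measure $\mu$, we set $\av{f}=\int f\,d\mu$ and $\|f\|_2=\av{f^2}^{1/2}$, and $\|\cdot\|$ is the operator norm on $L^2(\mu)$. The standard normal distribution function and density are $\Phi$ and $\varphi$. The letters $c,C$, when used in estimates, denote positive constants that may change from line to line.

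\section{PROBLEM FORMULATION}\label{sec:problem}

The agents $\Vcal=\{1,\dots,N\}$, $N\ge2$, interact through a row-stochastic matrix $P=(p_{ij})$. For a graph without isolated vertices, with adjacency matrix $A$ and degree matrix $D$, we take $P=D^{-1}A$. The states obey
\begin{equation}\label{eq:dyn}
\dot x=Ps(x)-x+h(t).
\end{equation}
The \emph{signal} $s:\R\to[-1,1]$ is non-decreasing and Lipschitz, and is applied to each agent. The \emph{input} $h$ is bounded and measurable, and it is \emph{common} if all $h_i$ are equal. The model of \cite{CVLM} is the case $h=0$, $x(0)\in[-1,1]^N$, with the signal extended by constants outside $[-1,1]$. A solution \emph{synchronizes} if $x_i-x_j\to0$ for all $i,j$.

\begin{definition}
A signal is \emph{piecewise $C^1$} if there is a finite set $\Zcal$ such that $s'$ exists and is uniformly continuous on each component of $\R\setminus\Zcal$. We denote by $\omega$ a common non-decreasing modulus of continuity of $s'$ on these components, and by $K\ge1$ a Lipschitz constant of $s$. On $\Zcal$, we let $s'$ be the larger one-sided derivative.
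\end{definition}

This class contains $\tanh(Kx)$, saturations, and piecewise affine approximations of quantizers. We will also consider \emph{$m$-topic signals}, for which $x_i\in\R^m$ and $s:\R^m\to[-1,1]^m$ is Lipschitz and order-preserving. Unless stated otherwise, $m=1$.

For every $m$, system \eqref{eq:dyn} is cooperative and its solutions are bounded. We use the following standard facts \cite[Chs.~1 and 3]{Sm}.

\begin{lemma}\label{lem:mono}
\begin{enumerate}
\item If $x,\tilde x$ are solutions with $x(0)\le\tilde x(0)$ and inputs $h\le\tilde h$, then
\[
(\tilde x-x)(t)\ge e^{-t}(\tilde x-x)(0)+\int_0^te^{\tau-t}(\tilde h-h)\,d\tau .
\]
\item If $Ps(y)-y+h(t)\ge0$ for all $t$, the set $\{x\ge y\}$ is forward invariant. The same holds with both inequalities reversed. If $h$ is also constant, the solution from $y$ converges monotonically to an equilibrium.
\item If $h$ is constant and $x(t_2)<x(t_1)$ in every component for some $t_1<t_2$, then $x(t)$ converges to an equilibrium.
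\end{enumerate}
\end{lemma}

We now describe the networks. Let $\Omega\subset\R^n$ be compact and convex, with nonempty interior and diameter $1$. Let $\mu$ be a probability measure on $\Omega$ whose density $\varrho$ lies between two positive constants. It is \emph{log-concave} if $\log\varrho$ is concave on $\Omega$, as for the uniform measure. For a \emph{range} $\sigma\in(0,1]$, put
\[
J(\xi,\xi')=\exp\big(-|\xi-\xi'|^2/(2\sigma^2)\big).
\]
The \emph{Gaussian spatial network} $\Gcal(N,\mu,\sigma,p)$, $p\in(0,1]$, is obtained by drawing positions $\xi_1,\dots,\xi_N$ independently from $\mu$ and joining each pair $i\ne j$ independently with probability $pJ(\xi_i,\xi_j)$. It is a simple unweighted graph, with mean degree of order
\[
\Delta:=Np\sigma^n .
\]

Its continuum counterpart is the averaging operator
\[
Qf(\xi)=\int f\,dQ_\xi,\qquad Q_\xi(d\xi')=\frac{J(\xi,\xi')\,\mu(d\xi')}{\av{J(\xi,\cdot)}} .
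\]
To compare the two, partition $\Omega$ into cells $\Omega_1,\dots,\Omega_N$ of positive measure and identify $x\in\R^N$ with the function equal to $x_i$ on $\Omega_i$. A matrix then acts on $f\in L^2(\mu)$ through the vector of averages of $f$ over the cells. Both $P$ and $Q$ preserve positivity and fix constants.

\begin{definition}
For $\delta\in(0,1]$, the matrix $P$ is a \emph{$\delta$-approximation} of $(\mu,\sigma)$ if $\|P-Q\|\le\delta$ for some such partition.
\end{definition}

This deterministic condition is all that Theorems~\ref{thm:main} and~\ref{thm:uniform} require of the network, which may be weighted or directed.

\section{Analysis}\label{sec:analysis}

We first verify that sparse random networks are good approximations, and that log-concavity makes neighborhoods contract. We then derive synchronization without an input and with a small one, and show that log-concavity is needed. The last subsection leaves the spatial setting.

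\subsection{Approximation by sparse graphs}\label{sub:approx}

Since $\xi+r(\Omega-\xi)\subset\Omega\cap B(\xi,r)$ for $\xi\in\Omega$ and $r\le1$, the measure of the ball $B(\xi,r)$ is comparable to $r^n$. Hence
\begin{equation}\label{eq:vol}
c\sigma^n\le\av{J(\xi,\cdot)}\le C\sigma^n,
\end{equation}
with constants depending only on $\mu$.

\begin{proposition}\label{prop:random}
There is $C=C(\mu)$ such that, if $\Delta\ge C\log N$, then with probability at least $1-1/N$ the graph $\Gcal(N,\mu,\sigma,p)$ has no isolated vertex and $D^{-1}A$ is a $\delta$-approximation of $(\mu,\sigma)$ with $\delta\le C(\log N/\Delta)^{1/(n+2)}$.
\end{proposition}

\begin{proof}
Let $\eta=(\log N/\Delta)^{1/(n+2)}$, which we may assume small. The Voronoi regions of a maximal $\eta\sigma$-separated subset of $\Omega$ have diameter at most $2\eta\sigma$ and measure at least $c(\eta\sigma)^n$. The expected number of agents in each is at least $c\eta^{-2}\log N$, so there are at most $N$ regions. By Chernoff's bound, with probability at least $1-1/(2N)$ every region contains $1+O(\eta)$ times its expected number. Divide each region into cells of equal measure, one for each of its agents. Then $N\mu(\Omega_i)=1+O(\eta)$ and $\Omega_i\subset B(\xi_i,2\eta\sigma)$.

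Let $T$ be the operator on $L^2(\mu)$ with kernel $\sigma^{-n}J$, and let $\bar A=(pJ(\xi_i,\xi_j))_{i,j}$. On $\Omega_i\times\Omega_j$, the kernel of $\bar A/\Delta$ is $\sigma^{-n}J(\xi_i,\xi_j)/(N\mu(\Omega_j))$. It differs from that of $T$ by at most $C\eta\sigma^{-n}e^{-|\xi-\xi'|^2/(8\sigma^2)}$. Integration and Schur's test give
\[
\|\bar A/\Delta-T\|+\|\bar A\one/\Delta-T1\|_\infty\le C\eta .
\]

Given the positions, $A-\mathbb EA$ is a sum of independent centered symmetric matrices of norm at most $1$, whose expected squares sum to a matrix of norm at most $C\Delta$. By the matrix Bernstein inequality \cite{Tr}, its spectral norm exceeds $t$ with probability at most $2N\exp(-ct^2/(\Delta+t))$. The scalar Bernstein inequality gives the same bound for its largest absolute row sum. Moreover $\bar A-\mathbb EA=pI$, and the cells have comparable measures. Thus, with probability at least $1-1/(2N)$,
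\[
\|A-\bar A\|+\|A\one-\bar A\one\|_\infty\le C\sqrt{\Delta\log N}\le C\eta\Delta .
\]
By \eqref{eq:vol}, $c\le T1\le C$ and $\|T\|\le C$. Since $Pf=Af/(A\one)$ and $Qf=Tf/(T1)$, we obtain $\|P-Q\|\le C\eta$.
\end{proof}

\subsection{Contraction of neighborhoods}\label{sub:contraction}

In \cite{CVLM}, agents synchronize because they have the same neighbors. Convexity provides a weaker property: the neighbors of two agents can be matched so that matched pairs are closer than the agents themselves. With $\kappa=1$, the next lemma follows from \cite[Prop.~1.1]{KMP}. Theorem~\ref{thm:main} needs $\kappa<1$.

\begin{lemma}\label{lem:contraction}
Let $\mu$ be log-concave and $\kappa=1/(1+\Phi(-2/\sigma))$. For all $\xi,\xi'\in\Omega$, there is a coupling $(X,X')$ of $Q_\xi$ and $Q_{\xi'}$ with $|X-X'|\le\kappa|\xi-\xi'|$ almost surely. Consequently, for every smooth $u$ and every piecewise $C^1$ signal,
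\begin{equation}\label{eq:grad}
|\nabla Qs(u)|\le\kappa\,Q\big(s'(u)|\nabla u|\big)\quad\text{on }\Omega .
\end{equation}
\end{lemma}

\begin{proof}
Rescale space so that the range is $1$ and the diameter is $\ell=1/\sigma$. The measure $Q_\xi$ has a log-concave density with respect to the standard Gaussian measure. By Caffarelli's theorem \cite{Ca}, it is the image of that measure under a $1$-Lipschitz map. It therefore inherits the Gaussian isoperimetric inequality \cite{Bo}:
\begin{equation}\label{eq:iso}
\Phi^{-1}(Q_\xi(E^r))\ge\Phi^{-1}(Q_\xi(E))+r
\end{equation}
for closed $E$, where $E^r$ is the closed $r$-neighborhood of $E$.

Let $X\sim Q_\xi$, let $e$ be a unit vector, and let $\Gamma$ be standard normal. By \eqref{eq:iso} for half-spaces, $e\cdot X$ has the law of $g(\Gamma)$, where $0\le g'\le1$ and $\int g'\le\ell$. Suppose that $Q_\xi(E)=\Phi(-a)$ with $a\in\R$. Among sets of this measure, a half-space maximizes the covariance with $e\cdot X$. Differentiating in $\xi$, we get
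\begin{align*}
\partial_eQ_\xi(E)&=\mathrm{Cov}(e\cdot X,1_E(X))\\
&\le\mathrm{Cov}(g(\Gamma),1_{\Gamma>a})=\int_\R g'(t)k(t)\,dt=:I,
\end{align*}
where $k(t)=\mathrm{Cov}(1_{\Gamma>t},1_{\Gamma>a})=\Phi(\min(t,a))\Phi(-\max(t,a))$.

We have $\int k=\mathrm{Cov}(\Gamma,1_{\Gamma>a})=\varphi(a)$. Put $b=\Phi(-|a|)$. Then $k\le b$, so $I\le\ell b$. Also $k\ge b\Phi(-2\ell)$ on $[-2\ell,0]$ if $a\ge0$, and on $[0,2\ell]$ if $a<0$. Hence
\[
\varphi(a)-I=\int(1-g')k\ge\ell b\,\Phi(-2\ell)\ge I\,\Phi(-2\ell),
\]
that is, $I\le\kappa\varphi(a)$. Thus $\xi\mapsto\Phi^{-1}(Q_\xi(E))$ is $\kappa$-Lipschitz whenever $0<\mu(E)<1$. With \eqref{eq:iso} and $r=\kappa|\xi-\xi'|$, this gives $Q_\xi(E)\le Q_{\xi'}(E^r)$, which is trivial if $\mu(E)\in\{0,1\}$. By Strassen's theorem \cite{Str}, these inequalities for all closed $E$ yield a coupling with $|X-X'|\le r$.

Finally, $f=s'(u)|\nabla u|$ is bounded and upper semicontinuous. Integrating along the segment $[X,X']\subset\Omega$ gives
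\[
|Qs(u)(\xi')-Qs(u)(\xi)|\le r\,\mathbb E\sup_{\Omega\cap B(X,r)}f .
\]
Letting $\xi'\to\xi$ proves \eqref{eq:grad} in the interior of $\Omega$, and both sides are continuous.
\end{proof}

\subsection{Synchronization induced by convexity}\label{sub:main}

The following theorem is our main result. It places no upper bound on $K\lambda$.

\begin{theorem}\label{thm:main}
Let $\mu$ be log-concave, $\sigma\in(0,1]$, and $\gamma=\frac12(1-\kappa)e^{-1/\sigma^2}$. For every piecewise $C^1$ signal there are $\delta_0,C_s>0$, depending only on $\mu$, $\sigma$, $K$, $\omega$ and the cardinality of $\Zcal$, such that the following holds for $h=0$ and every $\delta_0$-approximation $P$ of $(\mu,\sigma)$.
\begin{enumerate}
\item For every $y\in[-1,1]^N$ and $t\ge0$, the solutions $x^\theta$ starting at $y+\theta\one$ satisfy
\begin{equation}\label{eq:main}
\int_{-1}^1\big\|x^\theta(t)-\av{x^\theta(t)}\big\|_2\,d\theta\le C_se^{-\gamma t}.
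\end{equation}
\item For Lebesgue-almost every $x(0)\in[-1,1]^N$, the solution converges to $x_*\one$ for some fixed point $x_*$ of $s$, and $\max_ix_i-\min_ix_i=O(e^{-\gamma't})$ for all $\gamma'<\gamma$. In particular, every non-synchronized equilibrium is unstable.
\end{enumerate}
\end{theorem}

The idea is that a solution can remain in disagreement only by becoming exponentially sensitive to $\theta$. This sensitivity is nonnegative and has a bounded integral, so it is rarely large.

\begin{proof}
Put $M=e^{1/(2\sigma^2)}$, $\beta=(1-\kappa)/M^2=2\gamma$ and $\eta=\beta/4$. The kernel of $Q$ is smooth and lies in $[1/M,M]$, so
\begin{gather}
\av f/M\le Qf\le M\av f\quad\text{for }f\ge0,\label{eq:harnack}\\
\|\nabla Qf\|_\infty+\|\nabla^2Qf\|_\infty\le C\|f\|_2 .\label{eq:smooth}
\end{gather}
Here and below, $C$ depends only on $\mu$, $\sigma$, $K$ and the cardinality of $\Zcal$. In Steps 1--4 we fix a solution with $\|x(0)\|_\infty\le2$ and write $\alpha(t)=s'(x(t))\in[0,K]^N$. A time $t_0\ge0$ and the constant $\delta_0$ will be chosen independently of this solution and of $P$.

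\emph{Step 1: a comparison function.} For $t\ge t_0$, define the positive function $W(t)\in C(\Omega)$ and the number $\Lambda(t)$ by
\[
\dot W=Q(\alpha W),\quad \dot\Lambda=\av{\alpha W},\quad W(t_0)=\Lambda(t_0)=1 .
\]
Let $b=\dot W/W$. By \eqref{eq:harnack},
\begin{equation}\label{eq:W}
\frac\Lambda M\le W\le M\Lambda,\qquad \frac{\dot\Lambda}{M^2\Lambda}\le b\le\frac{M^2\dot\Lambda}{\Lambda}.
\end{equation}
Set $\Psi=e^{\eta(t-t_0)}\Lambda^{-\beta}W$ and $\psi=e^{\eta(t-t_0)}\Lambda^{1-\beta}$. Then
\begin{equation}\label{eq:psi}
\psi\ge1,\qquad\frac\psi M\le\Psi\le M\psi,\qquad\int_{t_0}^t\psi\le\frac{\psi(t)}\eta .
\end{equation}
Since $\beta\dot\Lambda/\Lambda\le(1-\kappa)b$ and $b\Psi=Q(\alpha\Psi)$, we also have
\begin{equation}\label{eq:super}
\dot\Psi\ge\kappa Q(\alpha\Psi)+\eta\Psi .
\end{equation}

\emph{Step 2: smooth and rough parts.} Write $x=u+r$, where
\[
\dot u=Qs(x)-u,\qquad\dot r=(P-Q)s(x)-r,\qquad u(0)=0 .
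\]
Then $u$ is smooth in space, its first two derivatives are bounded by $C$, and $\|r\|_2\le2e^{-t}+\delta_0$. Put
\[
G=e^t|\nabla u|,\qquad H=e^t\|\nabla^2u\|_\infty,\qquad R=e^t\|r\|_2,
\]
and $V=\|G\|_\infty+R$. As $\Omega$ is convex with diameter $1$,
\begin{equation}\label{eq:V}
\|x-\av x\|_2\le\|x-\av u\|_2\le e^{-t}V .
\end{equation}
The operators $P-Q$ and $\nabla^2Q$ annihilate the constant $s(\av u)$. Hence
\begin{equation}\label{eq:RH}
\begin{aligned}
R(t)&\le R(t_0)+K\delta_0\int_{t_0}^tV,\\
H(t)&\le H(t_0)+C\int_{t_0}^tV .
\end{aligned}
\end{equation}
Next, apply \eqref{eq:grad} to $s(u)$ and \eqref{eq:smooth} to $s(x)-s(u)$. With $E=\av{|s'(u)-\alpha|\,G}$, we obtain, pointwise on $\Omega$,
\begin{equation}\label{eq:G}
G(t)\le G(t_0)+\int_{t_0}^t\big(\kappa Q(\alpha G)+ME+CR\big).
\end{equation}

To estimate $E$, let $\zeta\in(0,1)$ and $\ell=\zeta^{-1/2}\|r\|_2$. The set $\{|r|>\ell\}$ has measure at most $\zeta$. Outside this set and the sets $\{|u-a|\le\ell\}$, $a\in\Zcal$, we have $|s'(u)-\alpha|\le\omega(\ell)$. Fix $a\in\Zcal$ and let $\chi$ be $u-a$ truncated to $[-\ell,\ell]$. On a chord of $\Omega$ parallel to the $k$-th axis, integration by parts gives
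\begin{align*}
\int(\partial_ku)^21_{|u-a|\le\ell}&=\int\partial_ku\,\partial_k\chi\\
&\le2\ell\|\nabla u\|_\infty+\ell\|\nabla^2u\|_\infty .
\end{align*}
Integrate over the chords, sum over $k$, and use the Cauchy--Schwarz inequality. This yields
\begin{equation}\label{eq:E}
E\le(\omega(\ell)+K\zeta)V+C\sqrt{\zeta^{-1/2}R\,(V+H)} .
\end{equation}

\emph{Step 3: the disagreement is controlled by $\Lambda^{1-\beta}$.} Take $B=Ce^{t_0}/\zeta$, with $C$ so large that $\|G(t_0)\|_\infty$, $H(t_0)$ and $R(t_0)$ are at most $\zeta B/2$. We claim that, for suitable $\zeta$, $t_0$ and $\delta_0$,
\begin{equation}\label{eq:boot}
G\le B\Psi\quad\text{and}\quad R\le\zeta B\psi\qquad\text{for all }t\ge t_0 .
\end{equation}
Both inequalities are strict at $t_0$. By continuity, it suffices to show that they are strict at $t$ whenever they hold on $[t_0,t]$.

On such an interval $V\le2MB\psi$. By \eqref{eq:psi} and \eqref{eq:RH},
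\[
H\le CB\psi,\qquad R\le(\zeta/2+C\delta_0)B\psi .
\]
By \eqref{eq:E} and $R\le\zeta B\psi$,
\[
ME+CR\le C\Big[\omega\big(\zeta^{-1/2}(2e^{-t_0}+\delta_0)\big)+\zeta^{1/4}\Big]B\psi .
\]
Choose $\zeta$ small, and then $t_0$ large and $\delta_0$ small, so that the right-hand side is at most $\eta B\psi/M\le\eta B\Psi$ and $C\delta_0<\zeta/2$. Then $R(t)<\zeta B\psi(t)$, and \eqref{eq:G} and \eqref{eq:super} give
\[
G(t)\le B/2+B(\Psi(t)-1)<B\Psi(t).
\]
This proves \eqref{eq:boot}. By \eqref{eq:V}, for $t\ge t_0$,
\begin{equation}\label{eq:dis}
\|x-\av x\|_2\le2MB\,e^{(\eta-1)t}\Lambda^{1-\beta}.
\end{equation}

\emph{Step 4: $\Lambda$ is controlled by the finite network.} Let $\dot w=P(\alpha w)$ with $w(0)=\one$, so that $w\ge\one$. We claim that, after decreasing $\delta_0$,
\begin{equation}\label{eq:sens}
\Lambda\le2Me^{\eta t}\av w\qquad\text{for all }t\ge t_0 .
\end{equation}
Put $Y=e^{-\eta(t-t_0)}W$ and $z=(1-w/Y)_+\in[0,1]$. Then $z(t_0)=0$, $w\ge(1-z)Y$, and $\max Y\le M^2\min Y$. Where $z>0$,
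\[
\dot z=(1-z)(b-\eta)-P(\alpha w)/Y .
\]
At times when $\max b\le\eta$, it follows that $\frac d{dt}\|z\|_2^2\le0$.

At other times, \eqref{eq:W} gives $\min b\ge\eta_1:=\eta/M^4$. With $f=\alpha(1-z)Y$, we have
\[
P(\alpha w)\ge Pf=bY-Q(\alpha zY)+(P-Q)f .
\]
Therefore, where $z>0$,
\begin{align*}
\dot z&\le-zb-(1-z)\eta+\big(Q(\alpha zY)+|(P-Q)f|\big)/Y\\
&\le-\eta_1+KM^3\|z\|_2+|(P-Q)f|/Y .
\end{align*}
The last term has $L^2$ norm at most $KM^2\delta_0$. Let $z_*=\eta_1/(2KM^3)\le1/2$. If $\|z\|_2\le z_*$, multiplying by $z$ and using $z\ge z^2$ gives
\[
\tfrac12\tfrac d{dt}\|z\|_2^2\le-\tfrac12\eta_1\|z\|_2^2+KM^2\delta_0\|z\|_2 .
\]
Take $\delta_0\le\eta_1z_*/(4KM^2)$. In both cases, $\frac d{dt}\|z\|_2^2\le0$ at almost every time with $z_*/2\le\|z\|_2\le z_*$. Hence $\|z\|_2\le1/2$ for all $t\ge t_0$, so $\av w\ge\frac12\min Y$. With \eqref{eq:W}, this proves \eqref{eq:sens}.

\emph{Step 5: integration over $\theta$.} For fixed $t$, each $x_i^\theta(t)$ is Lipschitz in $\theta$, and strictly increasing by Lemma~\ref{lem:mono}. It thus belongs to $\Zcal$ for finitely many $\theta$. By Fubini's theorem, for almost every $\theta$ all components of $x^\theta$ avoid $\Zcal$ at almost every time. Fix such a $\theta$. The quotient $e^t(x^{\theta'}-x^\theta)/(\theta'-\theta)$ solves the equation for $w$, with $\alpha$ replaced by difference quotients of $s$. These are bounded and converge to $\alpha$ at almost every time as $\theta'\to\theta$. Hence $e^t\partial_\theta x^\theta=w$.

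Combining \eqref{eq:dis} and \eqref{eq:sens}, and using $2\eta-\beta=-\gamma$, we find for $t\ge t_0$
\[
\|x^\theta-\av{x^\theta}\|_2\le4M^2B\,e^{-\gamma t}\big(\partial_\theta\av{x^\theta}\big)^{1-\beta}.
\]
Since $\|x^\theta\|_\infty\le2$, we have $\int_{-1}^1\partial_\theta\av{x^\theta}\,d\theta\le4$. As $a^{1-\beta}\le1+a$ for $a\ge0$, this proves \eqref{eq:main} for $t\ge t_0$. Enlarging $C_s$ covers $t\le t_0$.

For 2), let $0<\gamma'<\gamma$, multiply \eqref{eq:main} by $e^{\gamma't}$ and sum over integer $t$. For almost every $\theta$, the spread $\max_ix_i^\theta-\min_ix_i^\theta$ is then $O(e^{-\gamma't})$ at integer times. It grows by a factor at most $e^K$ between them. Let $\gamma'$ increase to $\gamma$ along a sequence. The exceptional initial states in $[-1,1]^N$ meet each line parallel to $\one$ in a null set, so they form a null set.

For the other initial states, $\dot x_1=s(x_1)-x_1+O(e^{-\gamma't})$. Suppose that $\liminf x_1<\limsup x_1$. Every level strictly between these values is crossed in both directions at arbitrarily late times, and so is a fixed point of $s$. Then $|\dot x_1|=O(e^{-\gamma't})$ while $x_1$ lies between them. This bound is integrable, which is incompatible with crossing a subinterval infinitely often. Thus $x_1$ converges, necessarily to a fixed point of $s$.
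\end{proof}

Proposition~\ref{prop:random} turns this into a statement about the unweighted model of \cite{CVLM}.

\begin{corollary}\label{cor:main}
Let $\mu$ be log-concave, $\sigma\in(0,1]$, and $s$ piecewise $C^1$. There is $C=C(\mu,\sigma,s)$ such that, if $\Delta\ge C\log N$, both conclusions of Theorem~\ref{thm:main} hold on $\Gcal(N,\mu,\sigma,p)$ with probability at least $1-1/N$.
\end{corollary}

A degree of order $\log N$ is already needed to avoid isolated vertices. On these graphs, inserting a coordinate of the positions into the Rayleigh quotient gives $1-\lambda=O(\sigma^2)$ with high probability. For small $\sigma$, the condition of \cite{CBVLM} therefore covers only $K\le1+O(\sigma^2)$, while Corollary~\ref{cor:main} allows any fixed $K$.

\begin{remark}\label{rem:sharp}
Two restrictions in Theorem~\ref{thm:main} are unavoidable. Let $Pv=\lambda v$ with $0<\lambda<1$ and $\|v\|_\infty=1$. If $s$ is $x/\lambda$ truncated to $[-1,1]$, then $\lambda v$ is a non-synchronized equilibrium (compare \cite{CBVLM}). So ``almost every'' cannot be replaced by ``every''. If instead $s$ is piecewise affine and equal to $v_i$ near each $\lambda v_i$, this equilibrium has Jacobian $-I$ and is asymptotically stable. So $\delta_0$ must depend on the signal.
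\end{remark}

\subsection{Synchronization induced by a small common input}\label{sub:input}

By Remark~\ref{rem:sharp}, a signal tailored to the graph can create stable disagreement. We now measure how robust such disagreement can be.

\begin{definition}
The \emph{margin} $\eps_m(P)$ is the infimum of the $\eps>0$ with the following property: for every $m$-topic signal and every initial state in $[-1,1]^{Nm}$, some input with $\sup_t\|h(t)\|_\infty\le\eps$ makes the solution synchronize.

For $\eps\ge0$, the matrix $P$ is \emph{$\eps$-separating} for $m$ topics if, for every $m$-topic signal, the inequalities
\begin{equation}\label{eq:sep}
y\le z,\qquad y\le Ps(y)-\eps,\qquad z\ge Ps(z)+\eps
\end{equation}
imply $y_i\le z_j$ for all $i,j\in\Vcal$.
\end{definition}

\begin{lemma}\label{lem:steer}
Let $P$ be $\eps$-separating for $m$ topics, and let $s$ be an $m$-topic signal.
\begin{enumerate}
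\item From any equilibrium of the unforced system, the constant common input $2\eps$ makes the solution converge to a synchronized state.
\item For any $\eps'>\eps$ and any initial state, the same is achieved by a common input taking the values $-\eps,-\eps',\eps$ in turn, with suitable switching times. Hence $\eps_m(P)\le\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
First suppose that $y\le Ps(y)-\eps$, and apply the input $\eps$ from $y$. By Lemma~\ref{lem:mono}, the solution increases to some $z=Ps(z)+\eps$. Let $a\in\R^m$ be the componentwise minimum of the $z_j$. Separation gives $y_i\le a$ for all $i$. Also $z_j\ge s(a)+\eps$ for all $j$, so $a\ge s(a)+\eps$. The set $\{x:x_i\le a\text{ for all }i\}$ is thus invariant, which forces $z_j=a$ for all $j$.

For 1), apply this to $x-\eps$, which solves \eqref{eq:dyn} with the signal $s(\cdot+\eps)$ and the input $\eps$.

For 2), let $\tilde x$ be the solution with input $-\eps$. It is bounded, so there are integers $t_1<t_2$ with $\|\tilde x(t_2)-\tilde x(t_1)\|_\infty<(\eps'-\eps)/2$. Switch to $-\eps'$ at time $t_1$. By Lemma~\ref{lem:mono},
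\[
x(t_2)\le\tilde x(t_2)-(1-e^{-1})(\eps'-\eps)<x(t_1)
\]
in every component, so $x$ converges to an equilibrium for the input $-\eps'$. At any sufficiently late time $x\le Ps(x)-\eps$, and we switch to $\eps$.
\end{proof}

The last value of the input is held forever. The switching times in 2) may depend on the signal and the initial state.

\begin{theorem}\label{thm:uniform}
Let $\mu$ be log-concave. There is $C_0=C_0(\mu)$ such that, for all $\sigma,\delta\in(0,1]$, every $\delta$-approximation $P$ of $(\mu,\sigma)$ is $C_0\delta^{1/3}$-separating for one topic. In particular, there is $C=C(\mu)$ such that, if $\Delta\ge C\log N$, then with probability at least $1-1/N$ the graph $\Gcal(N,\mu,\sigma,p)$ satisfies
\[
\eps_1(D^{-1}A)\le C(\log N/\Delta)^{1/(3n+6)} .
\]
\end{theorem}

\begin{proof}
Constants here depend only on $\mu$. We first localize the approximation by showing that
\begin{equation}\label{eq:local}
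Q|(P-Q)f|\le C\delta^{2/3}\quad\text{on }\Omega,\text{ whenever }|f|\le1 .
\end{equation}
Fix $\xi$, and let $L=\delta^{-2/(3n)}$ and $U=\Omega\cap B(\xi,L\sigma)$. Since $P1=Q1$,
\[
|(P-Q)f|\le|(P-Q)(f1_U)|+|(P-Q)1_U|+2Q1_{\Omega\setminus U}.
\]
By \eqref{eq:vol}, $Q|g|\le(Qg^2)^{1/2}\le C\sigma^{-n/2}\|g\|_2$ for all $g$. As $\mu(U)\le C(L\sigma)^n$, the first two terms contribute at most $C\delta L^{n/2}=C\delta^{2/3}$ to \eqref{eq:local}. To leave $U$ in two $Q$-steps from $\xi$, one step must have length at least $L\sigma/2$. The third term therefore contributes at most $Ce^{-L^2/16}\le C\delta^{2/3}$ at $\xi$. This proves \eqref{eq:local}.

Let $y,z$ satisfy \eqref{eq:sep} with $\eps=C_0\delta^{1/3}$. The functions $u=Qs(y)$ and $v=Qs(z)$ are smooth, and $u\le v$. Let $F$ be the set where $|(P-Q)s(y)|$ or $|(P-Q)s(z)|$ exceeds $\eps/4$. For $C_0$ large, we have $\eps>4\delta$, and \eqref{eq:local} with Markov's inequality gives
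\begin{equation}\label{eq:F}
Q1_F\le\eps/16\quad\text{on }\Omega .
\end{equation}
Outside $F$,
\begin{equation}\label{eq:off}
y\le u-3\eps/4,\qquad z\ge v+3\eps/4 .
\end{equation}

We now slide $u$ against $v$. For $r\in[0,1]$, put
\[
\phi(r)=\max\{u(\xi)-v(\xi'):\xi,\xi'\in\Omega,\ |\xi-\xi'|\le r\}.
\]
This function is continuous because $\Omega$ is convex, and $\phi(0)\le0$. Suppose that $\phi(r)\le\eps$ and $|\xi-\xi'|\le r$, and take the coupling $(X,X')$ of Lemma~\ref{lem:contraction}. With probability at least $1-\eps/8$, neither point is in $F$. In that case $y(X)\le z(X')$ by \eqref{eq:off}. Hence
\[
u(\xi)-v(\xi')=\mathbb E\big[s(y(X))-s(z(X'))\big]\le\eps/4 .
\]
So $\phi$ takes no value in $(\eps/4,\eps]$, and $\max u-\min v=\phi(1)\le\eps/4$.

The interval $I=[\max u-\eps/2,\ \min v+\eps/2]$ is therefore nonempty. For $a\in I$, \eqref{eq:off} gives $y\le a\le z$ outside $F$. Then \eqref{eq:F} gives
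\[
\max u-\eps/8\le s(a)\le\min v+\eps/8 .
\]
Thus $s$ maps $I$ into itself and has a fixed point $a\in I$.

It remains to remove the exceptional agents. The set $S=\{y>a\}$ is a union of cells and is contained in $F$. On $S$,
\[
a<y\le Ps(y)-\eps\le a+2P1_S-\eps ,
\]
so $(P-Q)1_S\ge\eps/2-\eps/16>\delta$ there. Since $\|P-Q\|\le\delta$, the set $S$ is empty. In the same way $\{z<a\}$ is empty, so $y_i\le a\le z_j$ for all $i,j$. The last assertion follows from Proposition~\ref{prop:random} and Lemma~\ref{lem:steer}.
\end{proof}

The bound involves neither the Lipschitz constant nor the range. It covers arbitrarily sharp approximations of quantizers, chosen after the graph is drawn, and sequences of networks whose spectral gap tends to zero.

\subsection{Disagreement induced by a lack of log-concavity}\label{sub:converse}

On an interval, any failure of log-concavity supports robust disagreement at short range. This parallels Yanagida's result for reaction--diffusion equations \cite{Ya}.

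\begin{proposition}\label{prop:converse}
Let $\Omega=[0,1]$, and let $\varrho$ be $C^1$ and not log-concave. For every sufficiently small $\sigma$, there are $\eps>0$ and a piecewise affine signal with the following property. If $\Delta/\log N\to\infty$, then with probability tending to one $\Gcal(N,\mu,\sigma,p)$ has a nonempty open set of initial states in $[-1,1]^N$ that synchronize under no input bounded by $\eps$.
\end{proposition}

\begin{proof}
Choose $0<a<b<1$ with $(\log\varrho)'(a)<(\log\varrho)'(b)$, and let $f_\xi=\mathrm{sgn}(\cdot-\xi)$. For fixed $\xi\in(0,1)$, a first-order expansion gives
\[
Qf_\xi(\xi)=\sqrt{2/\pi}\,\sigma(\log\varrho)'(\xi)+o(\sigma).
\]
For small $\sigma$, we may thus write $Qf_a(a)=\vartheta-3\eps$ and $Qf_b(b)=\vartheta+3\eps$ with $\eps>0$. The measures $Q_\xi$ have monotone likelihood ratios, so $Qf_a$ and $Qf_b$ are non-decreasing.

Given $\xi_i$, the number of neighbors of $i$ in an interval is binomial. By Chernoff's bound and a union bound, with probability tending to one,
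\begin{align*}
\textstyle\sum_jp_{ij}f_a(\xi_j)&\le\vartheta-2\eps\quad\text{for all $i$ with }\xi_i<a,\\
\textstyle\sum_jp_{ij}f_b(\xi_j)&\ge\vartheta+2\eps\quad\text{for all $i$ with }\xi_i>b,
\end{align*}
and both groups of agents are nonempty. Let $s(x)$ be $(x-\vartheta)/\eps$ truncated to $[-1,1]$. Consider the states with $x_i\le\vartheta-\eps$ in the first group and $x_i\ge\vartheta+\eps$ in the second. At such a state, if $\|h\|_\infty\le\eps$, then $\dot x_i\le\vartheta-\eps-x_i$ in the first group and $\dot x_i\ge\vartheta+\eps-x_i$ in the second. This set is therefore forward invariant. It has interior points in $[-1,1]^N$ because $|\vartheta\pm3\eps|\le1$.
\end{proof}

Among $C^1$ densities on an interval, the log-concave ones are thus exactly those for which the conclusion of Corollary~\ref{cor:main} holds for every range and every piecewise $C^1$ signal.

\subsection{Margin induced by the graph structure}\label{sub:exact}

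The proof of Theorem~\ref{thm:uniform} compares more and more distant agents by matching their neighbors. This makes sense on any digraph, and for signals with many topics it gives the exact margin.

For $\Rcal\subset\Vcal^2$, the \emph{defect} $\mathrm{def}_\Rcal(i,j)$ is the least probability that $(k,l)\notin\Rcal$, over all couplings $(k,l)$ of rows $i$ and $j$ of $P$. It is computed by one maximum flow. By the max-flow min-cut theorem,
\begin{equation}\label{eq:cut}
\mathrm{def}_\Rcal(i,j)=\max_{S\subset\Vcal}\big[(P1_S)_i-(P1_{\Rcal(S)})_j\big],
\end{equation}
where $\Rcal(S)=\{l:(k,l)\in\Rcal\text{ for some }k\in S\}$. Define
\[
\tau(P)=\max_\Rcal\min_{(i,j)\notin\Rcal}\mathrm{def}_\Rcal(i,j),
\]
where the maximum is over reflexive relations $\Rcal\ne\Vcal^2$.

\begin{theorem}\label{thm:exact}
For every row-stochastic $P$ and every $m$, one has $\eps_m(P)\le\tau(P)$, with equality if $m\ge N(N-1)$. The number $\tau(P)$ can be computed with at most $N^4$ maximum flows.
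\end{theorem}

\begin{proof}
Write $\tau=\tau(P)$. Let $y,z$ satisfy \eqref{eq:sep} with $\eps=\tau$. The relation $\Rcal=\{(i,j):y_i\le z_j\}$ is reflexive. If $\Rcal\ne\Vcal^2$, some $(i,j)\notin\Rcal$ has defect at most $\tau$. An optimal coupling gives
\[
y_i-z_j\le\mathbb E[s(y_k)-s(z_l)]-2\tau\le0,
\]
a contradiction. So $P$ is $\tau$-separating, and Lemma~\ref{lem:steer} gives the upper bound.

Conversely, let $0<\eps<\tau$, and let $\Rcal$ attain the maximum defining $\tau$. Use one topic for each pair $e=(i,j)\notin\Rcal$, and set any remaining components of the signal to zero. Let $S_e$ attain the maximum in \eqref{eq:cut}; it is nonempty. In topic $e$, put
\[
f^e=2\cdot1_{S_e}-1,\qquad g^e=2\cdot1_{\Rcal(S_e)}-1 .
\]
Then $f\le g$. The states $y=Pf-\eps$ and $z=Pg+\eps$ satisfy
\begin{equation}\label{eq:gap}
y_i^e-z_j^e\ge2(\tau-\eps)\qquad\text{for }e=(i,j)\notin\Rcal .
\end{equation}
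Define an order-preserving Lipschitz signal by
\[
s^e(v)=\max\Big\{-1,\ 1-\min_{k\in S_e}\frac{\|(y_k-v)_+\|_\infty}{\tau-\eps}\Big\}.
\]
If $k\in S_e$, then $s^e(y_k)=1$. If $l\notin\Rcal(S_e)$, then $(k,l)\notin\Rcal$ for all $k\in S_e$, so $s^e(z_l)=-1$ by \eqref{eq:gap}. Hence $s(y)\ge f$ and $s(z)\le g$, and \eqref{eq:sep} holds. By Lemma~\ref{lem:mono}, the solution starting at $Pf$ stays between $y$ and $z$ under every input bounded by $\eps$. By \eqref{eq:gap}, it does not synchronize.

To compute $\tau$, start from the diagonal relation and repeatedly add a missing pair of least defect. This takes at most $N^4$ maximum flows, and each added pair has defect at most $\tau$. Consider the first added pair that lies outside an optimal $\Rcal$. Just before that step the current relation is contained in $\Rcal$, so the defect of this pair is at least $\tau$. The largest defect of an added pair is therefore $\tau$.
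\end{proof}

For the diagonal relation, the defect is the total variation distance between two rows of $P$. It vanishes for agents with identical neighborhoods, so the algorithm is a quantitative iteration of the symmetry argument in \cite{CVLM}. Since Lemma~\ref{lem:steer} uses only common inputs, addressing agents individually does not lower the worst-case amplitude when $m\ge N(N-1)$.

\begin{remark}
For $m=1$ the inequality can be strict. The complete graph has $\tau=1/(N-1)$, while $\eps_1=0$ by \cite{CVLM}.
\end{remark}

\section{CONCLUSIONS AND FUTURE WORK}\label{sec:conclusions}

On Gaussian spatial networks with a log-concave population, synchronization persists far beyond the spectral threshold. For a fixed range and a fixed piecewise $C^1$ signal, a large enough logarithmic degree makes almost every trajectory synchronize with high probability. At slightly higher degree, any disagreement sustained by a signal tailored to the graph yields to a vanishing common input.

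The constants in Theorem~\ref{thm:main} deteriorate rapidly as $\sigma\to0$, and we do not know how fast the range may shrink with $N$ in the absence of an input. Lemma~\ref{lem:contraction} relies on the Gaussian kernel, so graphs with a hard connection radius are not covered. An exact formula for the scalar margin $\eps_1$ also remains to be found.

\end{document}
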